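\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}

\title{\Large\bf Distribution-constrained Minimum Stopping of Maximum Type\\ and the Law of the Quadratic Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu$ be any probability distribution on $(0,\infty)$, and let $B^*$ be the running maximum of a Brownian motion $B$. We solve the problem $\inf_{\tau\sim\mu}\E[B^*_\tau]$. The infimum is attained without randomization, by a hitting time with two boundaries. Its value is comparable, with universal constants, to the $L^1$ norm of the derivative of order $1/2$ of the survival function $p(t)=\mu((t,\infty))$. The value is computed exactly when $p$ is log-concave.

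As a consequence, we determine which laws on $(0,\infty)$ the total quadratic variation of an $L^1$-bounded continuous martingale can have. They are exactly those for which the half-derivative of $p$ is integrable. For uniformly integrable martingales, and hence for the stopping times of uniformly integrable Skorokhod embeddings, one adds the classical condition $\sqrt t\,p(t)\to0$. The key step is an estimate for the optimal rule obtained from the fourth derivative of the heat kernel.
\end{abstract}

\section{Introduction}

Let $B$ be a Brownian motion started at $0$, relative to a filtration $(\cF_t)$ that satisfies the usual conditions. Write
\[
 M_t:=B_t^*=\sup_{s\le t}B_s,\qquad X_t:=M_t-B_t\ge0 .
\]
Fix a probability measure $\mu$ on $(0,\infty)$, with survival function $p(t):=\mu((t,\infty))$, and let $\cT^\mu$ be the set of stopping times with law $\mu$. Atoms are allowed and no moment is assumed. We study
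\begin{equation}\label{eq:problem}
 v(\mu):=\inf_{\tau\in\cT^\mu}\E[M_\tau]\in[0,\infty].
\end{equation}

Optimal stopping under a constraint on the law of the stopping time goes back to Bayraktar and Miller \cite{BM}, K\"allblad \cite{Ka} and Beiglb\"ock, Eder, Elgert and Schmock \cite{BEES}. The \emph{maximum} of $\E[M_\tau]$ over $\cT^\mu$ is well understood. Under a moment condition it is attained when $X$ first rises above a time-dependent boundary \cite{BEES}. For atomless $\mu$, Deng and Zhang \cite{DZ} removed the moment condition and identified the boundary through a variational inequality and a time-reversed stopping problem. They set the minimum \eqref{eq:problem} aside as a problem of another kind, referring to \cite[Remark 7.1]{BEES}. To minimize, one has to stop the paths on which $X$ is smallest. The boundary may then lie on the line $X=0$, where it does not say which paths to stop, and an optimizer may be randomized.

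The value of the minimum also has a meaning that the value of the maximum lacks. By the theorems of L\'evy and Dambis--Dubins--Schwarz, $v(\mu)$ is the least $L^1$ norm of a continuous martingale $N$ with $N_0=0$ and $\langle N\rangle_\infty\sim\mu$. Deciding when \eqref{eq:problem} is finite therefore answers the following question.
\begin{quote}
\emph{Which laws can the quadratic variation of an $L^1$-bounded, or uniformly integrable, continuous martingale have?}
\end{quote}
For martingales bounded in $L^r$ with $r>1$, or in $H^1$, the Burkholder--Davis--Gundy inequalities reduce the question to a moment of $\mu$. In $L^1$, the classical results concern the size of $\sqrt t\,p(t)$. This function is bounded, by Burkholder's weak-type inequality \cite{Bu}. Az\'ema, Gundy and Yor \cite{AGY} proved that it tends to zero exactly when the $L^1$-bounded martingale is uniformly integrable. Its limit was studied further in \cite{No,ELY,Ta}; see \cite{HR} for a survey. We shall see that these conditions are not sufficient for $\mu$ to occur. The possible laws of the maximum and of the local time were characterized by Rogers \cite{Ro} and Vallois \cite{Va}. We are not aware of an earlier characterization for the quadratic variation. A related question in harmonic analysis, on the laws of the real parts of $H^1$ functions, was settled by Davis \cite{Da}; see also \cite{MOS}.

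This paper makes three contributions. First, we show that \eqref{eq:problem} is attained, for every $\mu$, by a stopping time of the Brownian filtration:
\[
 \hat\tau=\inf\{t>0:\ M_t-B_t<\hat b(t)\ \text{ or }\ B_t=M_t>\hat a(t)\}.
\]
The second boundary $\hat a$ takes the place of the randomization. Second, we prove that
\begin{equation}\label{eq:intro-main}
 \int_0^\infty k^+(t)\dd t\ \le\ v(\mu)\ \le\ 4\int_0^\infty k^+(t)\dd t,
\end{equation}
where
\begin{equation}\label{eq:k}
 k(t):=\frac1{\sqrt{2\pi}}\left(\frac1{\sqrt t}-\int_{(0,t)}\frac{\mu(\mathrm ds)}{\sqrt{t-s}}\right).
\end{equation}
The function $\sqrt2\,k$ is the Riemann--Liouville derivative of $p$ of order $1/2$. Third, we deduce the answer to the question above: $\mu$ occurs for an $L^1$-bounded continuous martingale if and only if $k$ is integrable.

The lower bound in \eqref{eq:intro-main} comes from an integral identity of the kind used in first-passage problems \cite{Pe}. The main new step is the upper bound. It rests on Proposition~\ref{prop:key}: when the optimal rule stops a path at depth $x$ below its maximum, this makes a definite contribution to $k^-$ during the next $x^2/8$ units of time. The construction of $\hat\tau$ uses several earlier ideas. The discretization follows Anulova \cite{An}. The time-reversed representation is in the line of \cite{CCCS,EJ,COT,DH,DZ}. Secondary optimization and the exchange of paths come from \cite{BCH,BEES}. The boundary $\hat a$ plays the role of a Root barrier \cite{Root,Rost,GOZ} for the passage times of $B$.

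\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:main} states the results. The optimal rule is constructed in Section~\ref{sec:rule}, its value is estimated in Section~\ref{sec:value}, and the laws of the quadratic variation are characterized in Section~\ref{sec:qv}.

\section{Main results}\label{sec:main}

\subsection{The optimal stopping rule}

Let $W$ be a Brownian motion started at $0$, and for $x\ge0$ let $\sigma^x:=\inf\{s\ge0:x+W_s=0\}$. For $t>0$ consider the time-reversed stopping problem
\begin{equation}\label{eq:V}
 V(t,x):=\inf_{\theta\le t\wedge\sigma^x}\E\big[p(t-\theta)\1_{\{\theta<t\}}\big],
\end{equation}
where $\theta$ runs over the stopping times of $W$. In the problem of \cite{DZ}, absorption at zero is free and reaching the horizon costs $1$. Here absorption costs the current value of $p$, and reaching the horizon is free. Since $V(t,0)=p(t)$, we may define
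\[
 \hat b(t):=\sup\{x\ge0:V(t,x)=p(t)\}\in[0,\infty].
\]

\begin{theorem}\label{thm:rule}
Let $\mu$ be a probability measure on $(0,\infty)$. The function $\hat b$ is upper semicontinuous, and there is a Borel function $\hat a:(0,\infty)\to[0,\infty]$ such that
\begin{equation}\label{eq:tauhat}
 \hat\tau:=\inf\{t>0:\ X_t<\hat b(t)\ \text{ or }\ B_t=M_t>\hat a(t)\}
\end{equation}
has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\hat\tau\sim\mu$. Almost surely, $X_{\hat\tau}\le\hat b(\hat\tau)$ and $X_s\ge\hat b(s)$ for all $0<s<\hat\tau$.
\item For all $\rho\in\cT^\mu$, $t>0$ and $x\ge0$,
\[
 \Pbb(\rho>t,\,X_t>x)\le V(t,x)=\Pbb(\hat\tau>t,\,X_t>x).
\]
\item $\E[M_{\hat\tau\wedge T}]\le\E[M_{\rho\wedge T}]$ for all $\rho\in\cT^\mu$ and $T\in(0,\infty]$.
\end{enumerate}
In particular, $v(\mu)=\E[M_{\hat\tau}]$, and $v(\mu)$ does not depend on the filtration.
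\end{theorem}

The boundary $\hat a$ is obtained by a compactness argument. We do not claim that the optimizer is unique.

\subsection{The value of the problem}

The function $k$ in \eqref{eq:k} takes values in $[-\infty,\infty)$ and is locally integrable on $[0,\infty)$. By Fubini's theorem,
\begin{equation}\label{eq:K}
 K(T):=\int_0^Tk(t)\dd t=\frac1{\sqrt{2\pi}}\int_0^T\frac{p(s)}{\sqrt{T-s}}\dd s\ \ge\ \sqrt{\frac2\pi}\,\sqrt T\,p(T).
\end{equation}
Set $\Lambda^\pm:=\int_0^\infty k^\pm(t)\dd t$. Since $K\ge0$, we have $\Lambda^-\le\Lambda^+$. Hence $\Lambda^+\le\|k\|_{L^1}\le2\Lambda^+$.

\begin{theorem}\label{thm:value}
For every probability measure $\mu$ on $(0,\infty)$,
\begin{equation}\label{eq:value}
 \Lambda^+\ \le\ v(\mu)\ \le\ \Lambda^++3\Lambda^-\ \le\ 4\Lambda^+ .
\end{equation}
If $p$ is log-concave, then
\begin{equation}\label{eq:exact}
 v(\mu)=\Lambda^+=\sup_{T>0}\frac1{\sqrt{2\pi}}\int_0^T\frac{p(s)}{\sqrt{T-s}}\dd s .
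\end{equation}
\end{theorem}

\begin{remark}\rm
For the uniform law on $(0,1)$, formula \eqref{eq:exact} gives $v(\mu)=2/(3\sqrt\pi)$. For the exponential law of mean one it gives
\[
 v(\mu)=\sqrt{\frac2\pi}\,\max_{x>0}\,e^{-x^2}\int_0^xe^{y^2}\dd y\approx0.4317 .
\]
In both cases the proof shows that, until the first zero of $k$, paths are stopped only at their running maximum. The equality $v(\mu)=\Lambda^+$ fails for some laws (Remark~\ref{rmk:strict}). We do not know the best constant that can replace $4$.
\end{remark}

\subsection{The law of the quadratic variation}

All local martingales below start at $0$. For a continuous local martingale $N$, put $\|N\|_1:=\sup_\sigma\E|N_\sigma|$, with $\sigma$ running over bounded stopping times. For a martingale this equals $\sup_t\E|N_t|$.

\begin{theorem}\label{thm:qv}
Let $\mu$ be a probability measure on $(0,\infty)$.
\begin{enumerate}[label=\textup{(\roman*)}]
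\item The least value of $\|N\|_1$ over continuous local martingales with $\langle N\rangle_\infty\sim\mu$ is $v(\mu)$. It therefore lies between $\Lambda^+$ and $4\Lambda^+$.
\item There is an $L^1$-bounded continuous martingale with $\langle N\rangle_\infty\sim\mu$ if and only if
\begin{equation}\label{eq:criterion}
 \int_0^\infty\left|\frac1{\sqrt t}-\int_{(0,t)}\frac{\mu(\mathrm ds)}{\sqrt{t-s}}\right|\dd t<\infty .
\end{equation}
\item There is a uniformly integrable continuous martingale with $\langle N\rangle_\infty\sim\mu$ if and only if \eqref{eq:criterion} holds and $\sqrt t\,p(t)\to0$ as $t\to\infty$.
\end{enumerate}
In each case one can take $N_t=W_{t\wedge\tau}$, where $W$ is a Brownian motion and $\tau$ is a stopping time of its augmented natural filtration.
\end{theorem}

Part (iii) describes the laws of the stopping times that solve some Skorokhod embedding problem in a uniformly integrable way. Part (i) and \eqref{eq:K} contain the weak-type inequality for continuous martingales. That inequality says that $K$ is bounded, whereas the exact condition is that $K$ has bounded variation. The next result illustrates the difference.

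\begin{corollary}\label{cor:examples}
Let $\mu$ be a probability measure on $(0,\infty)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $t\mapsto\sqrt t\,p(t)$ has bounded variation on $[0,\infty)$, then \eqref{eq:criterion} holds.
\item If $\mu$ is carried by $\{2^n:n\in\mathbb Z\}$, then $v(\mu)\ge(30\sqrt\pi)^{-1}\int\sqrt t\,\mu(\mathrm dt)$. Hence an $L^1$-bounded continuous martingale whose total quadratic variation is almost surely a power of $2$ satisfies $\E[\sup_t|N_t|]<\infty$.
\end{enumerate}
\end{corollary}

For example, suppose that $p(t)=1/(\sqrt t\log t)$ for large $t$. Then $\mu$ is the law of $\langle N\rangle_\infty$ for a uniformly integrable continuous martingale. Now round this random variable down to a power of $2$. The new law is stochastically smaller and still satisfies $\sqrt t\,p(t)\to0$, yet it does not occur for any $L^1$-bounded continuous martingale. The same rounding applies to every law with $\int\sqrt t\,\mu(\mathrm dt)=\infty$. Thus, beyond the $H^1$ condition, no upper bound on the tail can replace \eqref{eq:criterion}.

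\section{Proof of the optimality}\label{sec:rule}

Let $g_t(x):=(2\pi t)^{-1/2}e^{-x^2/(2t)}$ for $t>0$, and $g_t:=0$ for $t\le0$. The process $X$ is a reflected Brownian motion. It is strong Markov relative to $(\cF_t)$, and for every bounded even Borel function $f$,
\begin{equation}\label{eq:even}
 \E[f(X_{s+h})\mid\cF_s]=(f*g_h)(X_s).
\end{equation}
For a finite stopping time $\sigma$, we write $B^\sigma_r:=B_{\sigma+r}-B_\sigma$. If $w=B^\sigma$ and $w^*$ is its running maximum, then
\begin{equation}\label{eq:flow}
 X_{\sigma+r}=X_\sigma\vee w_r^*-w_r,\qquad M_{\sigma+r}=M_\sigma+(w^*_r-X_\sigma)^+ .
\end{equation}

\subsection{An identity for the expected maximum}

For $\rho\in\cT^\mu$ and $t>0$, define
\[
 \ell_\rho(t):=g_t(0)-\E[g_{t-\rho}(X_\rho)],\qquad
 e_\rho(t):=\E\big[g_{t-\rho}(0)-g_{t-\rho}(X_\rho)\big]\ge0 .
\]

\begin{lemma}\label{lem:identity}
For $\rho\in\cT^\mu$ and $t>0$,
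\begin{equation}\label{eq:ell-limit}
 \E[g_{t-s}(X_s);\rho>s]\ \downarrow\ \ell_\rho(t)\qquad\text{as }s\uparrow t .
\end{equation}
In particular $0\le\ell_\rho(t)\le g_t(0)$. Moreover, for $T\in(0,\infty]$,
\begin{equation}\label{eq:identity}
 k=\ell_\rho-e_\rho,\qquad
 \int_0^T\ell_\rho(t)\dd t=\E[M_{\rho\wedge T}],\qquad
 \int_0^\infty e_\rho(t)\dd t=\E[X_\rho].
\end{equation}
\end{lemma}

\begin{proof}
For $s<t$, the process $(g_{t-r}(X_r))_{r\le s}$ is a bounded martingale by \eqref{eq:even}. Optional stopping gives
\[
 g_t(0)=\E[g_{t-\rho}(X_\rho);\rho\le s]+\E[g_{t-s}(X_s);\rho>s],
\]
and \eqref{eq:ell-limit} follows by monotone convergence. The first identity in \eqref{eq:identity} is the definition of $k$.

The reflection principle gives $\E[(W_h^*-x)^+]=\int_0^hg_r(x)\dd r$ for $x\ge0$. For $T<\infty$, \eqref{eq:flow} therefore yields
\[
 \E[M_T]=\int_0^Tg_t(0)\dd t,\qquad
 \E[M_T-M_{\rho\wedge T}]=\int_0^T\E[g_{t-\rho}(X_\rho)]\dd t .
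\]
Subtracting proves the second identity, and monotone convergence extends it to $T=\infty$. The third follows from Tonelli's theorem and
\[
 \int_0^\infty\big(g_r(0)-g_r(x)\big)\dd r=\lim_{h\to\infty}\E[W_h^*\wedge x]=x .\qedhere
\]
\end{proof}

\subsection{Discrete case}

For a stopping time $\rho$, put $G^\rho(t,x):=\Pbb(\rho>t,X_t>x)$. Fix $n\ge2$. Let $0=t_0<t_1<\cdots$ enumerate the nonnegative integers together with the quantiles $\inf\{t:p(t)\le i/n\}$, $1\le i<n$. Then $\mu((t_j,t_{j+1}))\le1/n$ for all $j$.

Let $\mu_n$ be the image of $\mu$ under rounding up to this grid. Its survival function $p_n$ equals $p(t_j)$ on $[t_j,t_{j+1})$, so $0\le p_n-p\le1/n$. If $V_n$ denotes \eqref{eq:V} with $p_n$ in place of $p$, then
\begin{equation}\label{eq:Vn}
 0\le V_n-V\le1/n .
\end{equation}
Each $X_{t_j}$, $j\ge1$, has an atomless law. We can therefore choose $b_j\in[0,\infty]$ successively so that
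\[
 \tau_n:=\min\{t_j:\ j\ge1,\ X_{t_j}<b_j\}
\]
satisfies $\Pbb(\tau_n>t_j)=p(t_j)$ for all $j$. Thus $\tau_n\sim\mu_n$.

\begin{lemma}\label{lem:discrete}
For every stopping time $\rho\sim\mu_n$, we have $G^\rho\le G^{\tau_n}=V_n$ on $(0,\infty)\times[0,\infty)$.
\end{lemma}

\begin{proof}
For $x,y\ge0$ and $h>0$, the reflection principle gives
\[
 \Pbb(|y+W_h|>x)=\Pbb(\sigma^x\le h)+\Pbb(\sigma^x>h,\ x+W_h<y).
\]
Define the order-preserving operators
\[
 \mathsf A^j_hf(x):=p(t_j)\,\Pbb(\sigma^x\le h)+\E[f(x+W_h);\sigma^x>h].
\]
By the Markov property, $\Pbb(\rho>t_j,X_{t_j+h}>x)=\mathsf A_h^jG^\rho(t_j,\cdot)(x)$. As $\rho$ takes its values in the grid, we obtain $G^\rho(0,\cdot)=0$ and
\begin{equation}\label{eq:recursion}
\begin{aligned}
 G^\rho(t,\cdot)&=\mathsf A^j_{t-t_j}G^\rho(t_j,\cdot),\qquad t_j<t<t_{j+1},\\
 G^\rho(t_{j+1},\cdot)&\le\min\big\{p(t_{j+1}),\ \mathsf A^j_{t_{j+1}-t_j}G^\rho(t_j,\cdot)\big\}.
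\end{aligned}
\end{equation}
For $\rho=\tau_n$ the second line is an equality. Indeed, its left side equals the first term of the minimum when $x<b_{j+1}$, and the second term when $x\ge b_{j+1}$. Induction on $j$ gives $G^\rho\le G^{\tau_n}$.

Now consider the problem defining $V_n(t,x)$. A stop with $t-\theta\in(t_i,t_{i+1})$ can be postponed to $(t-t_i)\wedge\sigma^x$ without raising the cost, since $p_n$ is constant on $[t_i,t_{i+1})$. So it suffices to consider rules that stop either at $\sigma^x$ or when $t-\theta$ is a grid point. This is a stopping problem with finitely many decision times. Its backward induction is \eqref{eq:recursion} with equality, started from the terminal cost $0$. Hence $V_n=G^{\tau_n}$.
\end{proof}

Any $\rho\in\cT^\mu$ can be rounded up to the grid, and this increases $G^\rho$. By Lemma~\ref{lem:discrete} and \eqref{eq:Vn}, we conclude that in every filtration
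\begin{equation}\label{eq:G-upper}
 G^\rho\le V\qquad\text{for all }\rho\in\cT^\mu .
\end{equation}

\subsection{Passage to the limit}

Let $\mathcal R_d$ be the set of laws on $C([0,\infty))\times[0,\infty]^d$ of tuples $(B,\rho_1,\dots,\rho_d)$, where the $\rho_i$ are stopping times of some filtration in which $B$ is a Brownian motion. This set is convex and weakly compact, as in \cite{BC}. To see this, note that a law belongs to $\mathcal R_d$ exactly when its first marginal is Wiener measure and, for every $t$, the process $B^t$ is independent of $(B_{\cdot\wedge t},\rho_1\wedge t,\dots,\rho_d\wedge t)$. For sufficiency, use the usual augmentation of the filtration generated by these variables. The conditions are linear, they can be tested on bounded continuous functions, and they imply tightness.

Along a subsequence, the laws of $(B,\tau_n)$ therefore converge to an element of $\mathcal R_1$, under which the time coordinate $\tau$ has law $\mu$. Let $\nu$ be the law of $(\tau,X_\tau)$ under this limit, and put
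\[
 \cO:=\{Q\in\mathcal R_1:\ (\tau,X_\tau)\sim\nu\text{ under }Q\}.
\]
The map $(B,\tau)\mapsto(\tau,X_\tau)$ is continuous where $\tau<\infty$. Hence $\cO$ is nonempty and compact.

\begin{lemma}\label{lem:limit}
The function $\hat b$ is upper semicontinuous. Under every $Q\in\cO$, we have $G^\tau=V$ and, almost surely,
\begin{equation}\label{eq:barrier}
 X_\tau\le\hat b(\tau),\qquad X_s\ge\hat b(s)\quad\text{for all }0<s<\tau .
\end{equation}
\end{lemma}

\begin{proof}
We work first under the limit law. For $\varepsilon>0$, the set $\{\tau\ge t+\varepsilon,\,X_t\ge x\}$ is closed. The portmanteau theorem and Lemma~\ref{lem:discrete} give
\begin{align*}
 \Pbb(\tau\ge t+\varepsilon,X_t\ge x)
 &\ge\lim_n\big[V_n(t,x)-p_n(t)+p_n(t+\varepsilon)\big]\\
 &=V(t,x)-p(t)+p(t+\varepsilon).
\end{align*}
Since $p$ is right-continuous and $X_t$ has no atoms, $G^\tau\ge V$. Equality follows from \eqref{eq:G-upper}. Consequently,
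\begin{equation}\label{eq:essinf}
 \hat b(t)\text{ is the essential infimum of }X_t\text{ on }\{\tau>t\},
\end{equation}
with the value $\infty$ when this event is null.

Suppose that $s_i\to s>0$ and $\hat b(s_i)\to\beta$. On $\{\tau>s\}$, almost surely, $X_{s_i}\ge\hat b(s_i)$ for all large $i$. Thus $X_s\ge\beta$ there, and $\hat b(s)\ge\beta$. This proves upper semicontinuity.

Take two independent copies $(B,\tau)$ and $(B',\tau')$. The set $\{\tau<\tau',\,X_\tau>X'_\tau\}$ is open. It is null for two independent copies of $(B,\tau_n)$, because $\tau_n=t_j<\tau_n'$ implies $X_{t_j}<b_j\le X'_{t_j}$. Hence it is null in the limit. By Fubini's theorem and \eqref{eq:essinf}, we get $x\le\hat b(t)$ for $\nu$-almost every $(t,x)$.

Now let $Q\in\cO$ be arbitrary. The first part of \eqref{eq:barrier} depends only on $\nu$. So does $G^\tau$, since the strong Markov property gives
\[
 G^\tau(t,x)=\Pbb(X_t>x)-\int\1_{\{s\le t\}}\Pbb(|y+W_{t-s}|>x)\,\nu(\mathrm ds,\mathrm dy).
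\]
Thus $G^\tau=V$ and \eqref{eq:essinf} hold under $Q$. Finally, choose a countable dense subset of $\{(s,x)\in(0,\infty)\times[0,\infty):x\le\hat b(s)\}$. Almost surely, $X_s\ge x$ for all points $(s,x)$ of this subset with $s<\tau$. Continuity of $X$ gives the second part of \eqref{eq:barrier}.
\end{proof}

\subsection{Removal of the randomization}

It remains to decide which paths are stopped on the line $X=0$. The functional
\[
 J(Q):=\E^Q\Big[\int_0^\tau e^{-t-M_t}\dd t\Big]
\]
is continuous on $\cO$. Fix a maximizer $Q$ for the rest of this section. For $m>0$, let
\[
 \alpha_m(\mathrm dt):=Q(\tau\in\mathrm dt,\ X_\tau=0,\ M_\tau<m).
\]
Call a law in $\mathcal R_2$, of a triple $(B,\tau,\rho)$, \emph{$m$-admissible} if $(B,\tau)\sim Q$, $\rho\le\tau$, and
\[
 X_\rho=0\ \text{ and }\ M_\rho\ge m\qquad\text{on }\{\rho<\tau\}.
\]

\begin{lemma}\label{lem:swap}
For every $m$-admissible law, the measure $\gamma(\mathrm dt):=\Pbb(\rho\in\mathrm dt,\,\rho<\tau)$ is singular with respect to $\alpha_m$.
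\end{lemma}

\begin{proof}
Suppose that $\kappa:=\gamma\wedge\alpha_m\neq0$. Enlarge $\cF_0$ by two independent uniform variables $U_1,U_2$, independent of everything else. Define
\begin{align*}
 E_1&:=\Big\{X_\tau=0,\ M_\tau<m,\ U_1<\frac{\mathrm d\kappa}{\mathrm d\alpha_m}(\tau)\Big\}\in\cF_\tau,\\
 E_2&:=\Big\{\rho<\tau,\ U_1<\frac{\mathrm d\kappa}{\mathrm d\gamma}(\rho)\Big\}\in\cF_\rho .
\end{align*}
These events are disjoint, because $M_\tau\ge m$ on $E_2$. Both $(\tau,B^\tau)$ on $E_1$ and $(\rho,B^\rho)$ on $E_2$ have law $\kappa\otimes\mathbb W$, where $\mathbb W$ is Wiener measure.

Under $\Pbb(\,\cdot\mid E_2)$, let $r\mapsto H(t,w,r)$ be a regular conditional distribution function of $\tau-\rho$ given $(\rho,B^\rho)=(t,w)$. The event $E_2\cap\{\tau-\rho\le r\}$ belongs to $\cF_{\rho+r}$, and $B^{\rho+r}$ is independent of $\cF_{\rho+r}$. Hence $H(t,w,r)$ agrees $\kappa\otimes\mathbb W$-almost everywhere with a function of $(t,w_{\cdot\wedge r})$. Put
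\[
 \eta:=\inf\{r:H(\tau,B^\tau,r)\ge U_2\}\ \text{ on }E_1,\qquad\eta:=0\ \text{ elsewhere}.
\]
Then $\{\eta\le r\}\in\cF_{\tau+r}$ for every $r$, so $\tau+\eta$ is a stopping time. By construction,
\begin{equation}\label{eq:samelaw}
 (\tau,B^\tau,\eta)\text{ on }E_1\quad\text{has the same law as}\quad(\rho,B^\rho,\tau-\rho)\text{ on }E_2 .
\end{equation}

Let $\tau':=\rho$ on $E_2$, and $\tau':=\tau+\eta$ elsewhere. This is a stopping time. We have $X_\tau=0$ on $E_1$ and $X_\rho=0$ on $E_2$. By \eqref{eq:flow} and \eqref{eq:samelaw}, the law of $(\tau',X_{\tau'})$ on $E_1$ is the law of $(\tau,X_\tau)$ on $E_2$, and the same is true with $E_1$ and $E_2$ interchanged. So the law $Q'$ of $(B,\tau')$ belongs to $\cO$. With $I(t,w,r):=\int_0^re^{-t-u-w_u^*}\dd u$, we have
\[
 J(Q')-J(Q)=\E\big[e^{-M_\tau}I(\tau,B^\tau,\eta);E_1\big]-\E\big[e^{-M_\rho}I(\rho,B^\rho,\tau-\rho);E_2\big].
\]
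The two variables $I$ are positive and have the same law, by \eqref{eq:samelaw}. Moreover $M_\tau<m$ on $E_1$ and $M_\rho\ge m$ on $E_2$. Hence $J(Q')>J(Q)$, a contradiction.
\end{proof}

We next find a single set that separates $\alpha_m$ from all these measures. The minimax argument is that of Rainwater's lemma \cite{Ra}.

\begin{lemma}\label{lem:set}
There is a Borel set $A_m$ with $\alpha_m(A_m^c)=0$ such that, $Q$-almost surely, no $t\in A_m$ satisfies $t<\tau$, $X_t=0$ and $M_t\ge m$.
\end{lemma}

\begin{proof}
The set of triples that violate the pathwise conditions of admissibility is open. Hence the $m$-admissible laws form a compact convex set. To each of them attach the measure
\[
 \bar\gamma(\mathrm dt):=\E[e^{-\rho}-e^{-\tau};\,\rho\in\mathrm dt]\qquad\text{on }[0,\infty].
\]
This map is affine and continuous, so its image $\Gamma$ is compact and convex. Each $\bar\gamma$ is equivalent to the measure $\gamma$ of Lemma~\ref{lem:swap}, and is thus singular with respect to $\alpha_m$. Let $f$ run over the continuous functions from $[0,\infty]$ to $[0,1]$. The minimax theorem \cite{Si}, for a separately continuous and separately affine function on two convex sets of which one is compact, gives
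\[
 \inf_f\sup_{\bar\gamma\in\Gamma}\big[\alpha_m(1-f)+\bar\gamma(f)\big]
 =\sup_{\bar\gamma\in\Gamma}\inf_f\big[\alpha_m(1-f)+\bar\gamma(f)\big]=0 .
\]
Choose $f_i$ for which the supremum on the left is at most $2^{-i}$, and set $A_m:=\{t:f_i(t)\to1\}$. Then $\alpha_m(A_m^c)=0$, and Fatou's lemma gives $\bar\gamma(A_m)=0$ for every $\bar\gamma\in\Gamma$.

The random set $\{t\in A_m:t<\tau,\,X_t=0,\,M_t\ge m\}$ is optional. Suppose that it is nonempty with positive probability. By the optional section theorem \cite[Chapter IV]{DM}, there is a stopping time $\rho$ that is finite with positive probability and lies in this set whenever it is finite. The law of $(B,\tau,\rho\wedge\tau)$ is then $m$-admissible and has $\bar\gamma(A_m)>0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Define the Borel function
\[
 \hat a(t):=\inf\{m\in\mathbb Q\cap(0,\infty):t\in A_m\},\qquad\inf\varnothing:=\infty,
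\]
and define $\hat\tau$ by \eqref{eq:tauhat}. It is a stopping time of the augmented Brownian filtration, by the d\'ebut theorem. We show that $\tau=\hat\tau$ almost surely under $Q$.

\smallskip
\noindent\emph{Step 1: $\tau\le\hat\tau$.} If $X_t=0$ and $M_t>\hat a(t)$, then $t\in A_m$ for some rational $m<M_t$. By Lemma~\ref{lem:set}, almost surely this never happens before $\tau$. Together with \eqref{eq:barrier}, this gives $\tau\le\hat\tau$. On $\{X_\tau=0\}$, we also have $\tau\in A_m$ for all rational $m>M_\tau$, almost surely. Hence
\begin{equation}\label{eq:at-a}
 M_\tau\ge\hat a(\tau)\qquad\text{on }\{X_\tau=0\}.
\end{equation}

\smallskip
\noindent\emph{Step 2: $\hat\tau\le\tau$.} For rational $q>0$, real $x,m$ and a continuous path $w$, put
\begin{align*}
 S_q(x,w)&:=\inf\{t\ge q:\ x-w_{t-q}\le\hat b(t)\},\\
 R_q(x,m,w)&:=\inf\{t\ge q:\ x\vee w^*_{t-q}=w_{t-q},\ \ m+(w^*_{t-q}-x)^+\ge\hat a(t)\}.
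\end{align*}
These are d\'ebuts of Borel sets, so they are universally measurable. The first is nondecreasing in $x$, and the second is nonincreasing in $m$. A monotone function has only countably many discontinuities. The pair $(X_q,M_q)$ has a density and is independent of $B^q$. By Fubini's theorem, almost surely, for all rational $q>0$ and as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:no-ties}
\begin{aligned}
 S_q(X_q+\varepsilon,B^q)&\downarrow S_q(X_q,B^q),\\
 R_q(X_q,M_q-\varepsilon,B^q)&\downarrow R_q(X_q,M_q,B^q).
\end{aligned}
\end{equation}

Suppose that $X_\tau=0$, and choose a rational $q\in(0,\tau)$. By \eqref{eq:flow} and \eqref{eq:at-a}, $R_q(X_q,M_q,B^q)\le\tau$. Also $\hat\tau\le R_q(X_q,M_q-\varepsilon,B^q)$ for every $\varepsilon>0$. So \eqref{eq:no-ties} gives $\hat\tau\le\tau$.

Suppose that $X_\tau>0$. Choose a rational $q\in(0,\tau)$ such that $X>0$ on $[q,\tau+\delta]$ for all small $\delta>0$. On this interval $X_t=X_q-B^q_{t-q}$, so \eqref{eq:barrier} gives $S_q(X_q,B^q)\le\tau$. By \eqref{eq:no-ties}, there are $\varepsilon>0$ and $t\in[q,\tau+\delta)$ with $X_t+\varepsilon\le\hat b(t)$. Hence $\hat\tau\le\tau+\delta$, and we let $\delta\downarrow0$.

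\smallskip
\noindent\emph{Step 3: conclusion.} Since $\hat\tau$ is a functional of $B$ alone, $(B,\hat\tau)$ has law $Q$ for every Brownian motion $B$. Assertions (i) and (ii) now follow from Lemma~\ref{lem:limit} and \eqref{eq:G-upper}.

Let $\rho\in\cT^\mu$ and $0<s<t$. The events $\{\rho>s\}$ and $\{\hat\tau>s\}$ have the same probability, and $g_{t-s}$ decreases on $[0,\infty)$. Hence (ii) implies
\[
 \E[g_{t-s}(X_s);\hat\tau>s]\le\E[g_{t-s}(X_s);\rho>s].
\]
By \eqref{eq:ell-limit}, $\ell_{\hat\tau}\le\ell_\rho$. Integrating and using \eqref{eq:identity} proves (iii).
\end{proof}

\section{Proof of the value estimate}\label{sec:value}

In this section, $\tau:=\hat\tau$, $\ell:=\ell_{\hat\tau}$ and $e:=e_{\hat\tau}$. Lemma~\ref{lem:identity} gives $\ell=k+e$, where $k$ is determined by $\mu$ and $e$ has integral $\E[X_\tau]$. To bound $\int\ell$ from above, we therefore need to bound $\E[X_\tau]$ in terms of $k$.

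\subsection{The key estimate}

For $t>0$, let
\[
 \Delta_t:=g_{t-\tau}(0)-g_{t-\tau}(X_\tau)\ge0,\qquad
 D_t:=\{\tau<t,\ X_\tau^2\ge8(t-\tau)\}.
\]

\begin{proposition}\label{prop:key}
For every $t>0$,
\begin{equation}\label{eq:key}
 \E[\Delta_t;D_t]\le k^-(t).
\end{equation}
Consequently, $\E[X_\tau]\le4\Lambda^-$.
\end{proposition}

\begin{proof}
We may assume that $\Pbb(D_t)>0$ and $k(t)>-\infty$, so that $e(t)=\E[\Delta_t]<\infty$. Since $X_\tau\le\hat b(\tau)$ almost surely, there is a deterministic $s\in(0,t)$ with $\hat b(s)^2\ge8(t-s)$. Put $h:=t-s$. By Theorem~\ref{thm:rule}(i),
\begin{equation}\label{eq:gap}
 X_s^2\ge8h\qquad\text{almost surely on }\{\tau>s\}.
\end{equation}

For $0\le r\le s$, consider
\[
 \varphi(r,x):=3t^{-2}g_{t-r}(x)-\partial_x^4g_{t-r}(x).
\]
This function is bounded and even in $x$. By \eqref{eq:even}, $(\varphi(r,X_r))_{r\le s}$ is a martingale. Writing $z:=x/\sqrt{t-r}$, we have
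\[
 \partial_x^4g_{t-r}(x)=(t-r)^{-2}(z^4-6z^2+3)\,g_{t-r}(x).
\]
It follows that $\varphi(0,0)=0$. Since $t^{-2}\le(t-r)^{-2}$, it also follows that
\begin{equation}\label{eq:phi}
 \varphi(r,x)\le(t-r)^{-2}z^2(6-z^2)\,g_{t-r}(x).
\end{equation}

On $\{\tau>s\}$, \eqref{eq:gap} and \eqref{eq:phi} give
\[
 \varphi(s,X_s)\le-16h^{-2}g_h(X_s).
\]
On $\{\tau\le s\}$, take $z=X_\tau/\sqrt{t-\tau}$. On $D_t$ we have $z^2\ge8$, so $\varphi(\tau,X_\tau)\le0$. Off $D_t$, we use $t-\tau\ge h$ and $z^2/2\le e^{z^2/2}-1$ to obtain
\[
 \varphi(\tau,X_\tau)\le6h^{-2}z^2g_{t-\tau}(X_\tau)\le12h^{-2}\big(e^{z^2/2}-1\big)g_{t-\tau}(X_\tau)=12h^{-2}\Delta_t .
\]
Optional stopping at $\tau\wedge s$ now yields
\[
 16\,\E[g_h(X_s);\tau>s]\le12\,\E[\Delta_t;D_t^c].
\]
By \eqref{eq:ell-limit}, we get $\ell(t)\le\frac34\E[\Delta_t;D_t^c]$. Therefore
\[
 -k(t)=\E[\Delta_t]-\ell(t)\ge\E[\Delta_t;D_t],
\]
which proves \eqref{eq:key}.

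For $x>0$ and $0<r\le x^2/8$, we have $g_r(x)\le e^{-4}g_r(0)$. Hence
\[
 \int_0^{x^2/8}\big(g_r(0)-g_r(x)\big)\dd r\ge(1-e^{-4})\int_0^{x^2/8}\frac{\mathrm dr}{\sqrt{2\pi r}}=\frac{1-e^{-4}}{2\sqrt\pi}\,x\ge\frac x4 .
\]
Integrating \eqref{eq:key} over $t$ and applying Tonelli's theorem gives $\Lambda^-\ge\E[X_\tau]/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

\noindent\emph{Step 1: the two-sided bound.} We have $\ell\ge0$ and $\ell=k+e\ge k$, so $\ell\ge k^+$. Thus $v(\mu)=\int\ell\ge\Lambda^+$. For the upper bound we may assume that $\Lambda^+<\infty$, and then $\Lambda^-<\infty$ as well. By Lemma~\ref{lem:identity} and Proposition~\ref{prop:key},
\[
 v(\mu)=\int_0^\infty k(t)\dd t+\E[X_\tau]\le\Lambda^+-\Lambda^-+4\Lambda^- .
\]
This proves \eqref{eq:value}.

\smallskip
\noindent\emph{Step 2: log-concave $p$, before the first zero of $k$.} Let $T_*:=\sup\{t:p(t)>0\}$. The function $\log p$ is concave, nonincreasing and right-continuous on $[0,T_*)$, so it is locally Lipschitz there. Hence $\mu$ has a locally bounded density on $[0,T_*)$. It follows that $k$ is continuous on $(0,T_*)$ and positive near $0$. Let $T_0$ be the first zero of $k$ in $(0,T_*)$, with $T_0:=T_*$ if there is none.

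For $t<T_0$ we have $k^-(t)=0$, while $\Delta_t>0$ on $D_t$. So \eqref{eq:key} forces $\Pbb(D_t)=0$. Letting $t$ run over the rationals, we find that $X_\tau=0$ almost surely on $\{\tau<T_0\}$. Thus $e=0$ and $\ell=k$ on $(0,T_0)$, and
\begin{equation}\label{eq:before}
 \E[M_{\tau\wedge T_0}]=\int_0^{T_0}k(t)\dd t\le\sup_{T>0}K(T).
\end{equation}
If $T_0=T_*$, the left side is $v(\mu)$.

\smallskip
\noindent\emph{Step 3: after the first zero.} Suppose that $T_0<T_*$. By Step 2 and the strong Markov property, the law of $X_{T_0}$ on $\{\tau>T_0\}$ has the bounded density
\[
 u(x)=2g_{T_0}(x)-2\int g_{T_0-s}(x)\,\mu(\mathrm ds),\qquad x\ge0 .
\]
By dominated convergence, $u(x)\to2k(T_0)=0$ as $x\downarrow0$.

For $T_0\le s<T_*$ and $\theta\ge0$, log-concavity gives
\[
 \frac{p(T_0-\theta)}{p(T_0)}\le\frac{p(s-\theta)}{p(s)}\qquad\text{whenever }\theta<T_0 .
\]
If $\theta$ is admissible for $V(s,x)$, then $\theta\wedge T_0$ is admissible for $V(T_0,x)$. Hence $V(T_0,x)/p(T_0)\le V(s,x)/p(s)$. Using Theorem~\ref{thm:rule}(ii) and $p(s)\le p(T_0)$, we obtain
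\[
 \Pbb(\tau>s,X_s\le x)\le\Pbb(\tau>T_0,X_{T_0}\le x),\qquad s\ge T_0,\ x\ge0 .
\]
For $s\ge T_*$ this is trivial. Since $g_h$ decreases to zero on $[0,\infty)$, it follows from \eqref{eq:ell-limit} that, for $t>T_0$,
\[
 \ell(t)\le\lim_{h\downarrow0}\int_0^\infty g_h(x)u(x)\dd x=0 .
\]
So the left side of \eqref{eq:before} equals $v(\mu)$ in this case too. In both cases,
\[
 v(\mu)\le\sup_{T>0}K(T)\le\Lambda^+\le v(\mu),
\]
which is \eqref{eq:exact}.\qed

\begin{remark}\label{rmk:strict}\rm
Let $\mu=\frac12(\delta_1+\delta_2)$ and $1<t<2$. Then $e(t)>0$, because $X_1>0$ almost surely. Also $\ell(t)=\E[g_{t-1}(X_1);\tau>1]>0$. Hence $\ell>k^+$ on $(1,2)$, and $v(\mu)>\Lambda^+$.
\end{remark}

\section{Proof of the characterization}\label{sec:qv}

\begin{proof}[Proof of Theorem~\ref{thm:qv}]
Let $N$ be a continuous local martingale with $\langle N\rangle_\infty\sim\mu$, and let $L$ be its local time at zero. Put $\widetilde N:=-\int\operatorname{sgn}(N)\dd N$, with $\operatorname{sgn}0=-1$. Tanaka's formula and Skorokhod's lemma \cite[Chapter VI]{RY} give
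\[
 |N|=L-\widetilde N,\qquad L_t=\sup_{s\le t}\widetilde N_s,\qquad\langle\widetilde N\rangle=\langle N\rangle .
\]
Let $\sigma_n:=n\wedge\inf\{t:|N_t|\ge n\}$. For every bounded stopping time $\sigma$, we have $\E|N_{\sigma\wedge\sigma_n}|=\E[L_{\sigma\wedge\sigma_n}]$. Fatou's lemma and monotone convergence show that
\begin{equation}\label{eq:norm}
 \|N\|_1=\E[L_\infty]=\lim_n\E|N_{\sigma_n}| .
\end{equation}
By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, on an enlarged space $\widetilde N=B_{\langle N\rangle}$. Here $B$ is a Brownian motion in a filtration for which $\rho:=\langle N\rangle_\infty$ is a stopping time. Consequently,
\begin{equation}\label{eq:dictionary}
 \|N\|_1=\E[M_\rho],\qquad|N_\infty|=X_\rho .
\end{equation}
In particular, $\|N\|_1\ge v(\mu)$.

Conversely, let $W$ be a Brownian motion and put $B:=-\int\operatorname{sgn}(W)\dd W$. The time $\hat\tau$ built from $B$ is a stopping time of the augmented filtration of $W$. The martingale $\widehat N:=W_{\cdot\wedge\hat\tau}$ satisfies $\langle\widehat N\rangle_\infty=\hat\tau\sim\mu$ and $\|\widehat N\|_1=\E[M_{\hat\tau}]=v(\mu)$. Together with Theorem~\ref{thm:value}, this proves (i). It also proves (ii), because $\Lambda^+<\infty$ if and only if $k\in L^1$.

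For (iii), let $N$ be as above with $\|N\|_1<\infty$. By Fatou's lemma, $\E|N_\infty|\le\|N\|_1$. Thus \eqref{eq:identity} and \eqref{eq:dictionary} give
\[
 \|N\|_1-\E|N_\infty|=\int_0^\infty\big(\ell_\rho(t)-e_\rho(t)\big)\dd t=\lim_{T\to\infty}K(T).
\]
By \eqref{eq:norm} and Scheff\'e's lemma, the left side vanishes if and only if $N_{\sigma_n}\to N_\infty$ in $L^1$. This in turn holds if and only if $N$ is a uniformly integrable martingale.

Put $q(t):=\sqrt t\,p(t)$. By \eqref{eq:K}, the function $q$ is bounded, and $K(T)\to0$ implies $q(T)\to0$. The converse implication follows by dominated convergence from
\begin{equation}\label{eq:arcsine}
 K(T)=\frac1{\sqrt{2\pi}}\int_0^1\frac{q(Tr)}{\sqrt{r(1-r)}}\dd r .
\end{equation}
So $N$ is a uniformly integrable martingale exactly when $q(t)\to0$, which recovers the criterion of \cite{AGY}. Combined with (ii), and applied to $\widehat N$ for sufficiency, this proves (iii).
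\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
By \eqref{eq:arcsine}, the total variation of $K$ is at most $\sqrt{\pi/2}$ times that of $q$. The total variation of $K$ equals $\|k\|_{L^1}$, so (i) follows.

For (ii), fix $r=2^n$ and write
\[
 j(t):=\sqrt{2\pi t}\,k(t)=1-\int_{(0,t)}(1-s/t)^{-1/2}\mu(\mathrm ds).
\]
For $t\in(r,2r)$, the integral runs over $s\le r$, and its integrand decreases in $t$. Let $r<t<4r/3$ and $t':=t+2r/3$. Keeping only the contribution of $s=r$, we get
\[
 j(t')-j(t)\ge\Big(2-\sqrt{5/2}\Big)\mu(\{r\})\ge\tfrac25\,\mu(\{r\}).
\]
Thus $|j(t)|+|j(t')|\ge\frac25\mu(\{r\})$. Integration over $t\in(r,4r/3)$ gives
\[
 \int_r^{2r}|k(t)|\dd t\ge\frac1{\sqrt{4\pi r}}\cdot\frac r3\cdot\frac25\,\mu(\{r\})=\frac{\sqrt r\,\mu(\{r\})}{15\sqrt\pi}.
\]
Sum over $n\in\mathbb Z$ and use $v(\mu)\ge\Lambda^+\ge\frac12\|k\|_{L^1}$. The last assertion follows from Theorem~\ref{thm:qv}(i) and the Burkholder--Davis--Gundy inequality $\E[\sup_t|N_t|]\le C\,\E[\langle N\rangle_\infty^{1/2}]$.
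\end{proof}

\end{document}
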